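# A Quadratic Law for Gradient Evaluation and Minimization from Low-Precision Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-precision method MPR2 of Monnet and Orban never evaluates a gradient in a format coarser than that of the iterate. To reach the tolerance $2^{-q}$, it needs evaluation points with about $q$ bits in the worst case. We determine how far this can be reduced by algorithms that compute exactly themselves but call the oracle only at $p$-bit points in one binade.

For well-conditioned analytic objectives, every randomized algorithm needs $(1-o(1))(q/p)^2$ first-order calls to obtain a minimizer, or the gradient at one given point, to $q$ bits. This holds when $q/p\to\infty$ and the dimension satisfies $(q/p)^2\ll n\le 2^{o(p)}$. In the quadratic energy model used for MPR2, these calls cost asymptotically at least as much as one $q$-bit evaluation. If the oracle answers are exact and $q=o(p^2/\log p)$, then $(4+o(1))(q/p)^2$ calls suffice for the gradient. With exact answers and $n=q^2$, minimization in $O(q)$ calls is possible with $p=O(\sqrt{q\log q})$ and impossible with $p=o(\sqrt q)$.

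If the Hessian is only Lipschitz and $\max(2m,p)\le n\le2^p$, the best deterministic gradient error from $m$ calls is $r^{2-2^{1-m}}$, up to a factor polynomial in $m$, where $r=2^{-p}\sqrt n$. This error remains attainable near a minimizer when the answers have relative error $2^{-p}$.

## 1 Introduction

Low-precision formats are attractive because they reduce the energy spent on each evaluation. Monnet and Orban [9] exploit this in MPR2, a quadratic regularization method that accounts for its own rounding errors. They estimate the savings by charging a $p$-bit evaluation an energy proportional to $p^2$. Their analysis also introduces *forbidden evaluations*: a point stored in a fine format may not be evaluated in a coarse one, since casting would move it. As the iterates approach a minimizer, the cheap formats therefore become unavailable.

Earlier analyses of variable-precision optimization, such as [7], control the error in the oracle's answer. The same is true of recent complexity results that charge for gradient accuracy [12] or for each bit of the answer [2]. For Newton's method, Tisseur [13] and Brisebarre, Carrino, Mary and Riccietti [4] also account for rounding of the iterates. Their limiting accuracies contain a term proportional to the unit roundoff of the format in which the iterates are stored and evaluated.

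For linear and bilinear maps, forbidden evaluations are easily avoided. One splits the argument into short pieces and recombines the results, as in the Ozaki scheme [11]; see [1] for a survey. This uses linearity, so it does not apply directly to a nonlinear black box. Tensor-product interpolation does apply, but its number of points grows exponentially with the dimension.

We ask how many permitted evaluations are needed to replace a forbidden one. We give constructions whose size does not grow with the dimension, and nearly matching lower bounds. We know of no earlier lower bound for this question. The main one rests on a dichotomy. Given a set of grid points and a generic target, either a hyperplane far from the target contains many of the points, or their affine hull is generated by short grid vectors and so cannot pass very close to the target.

Several ingredients are borrowed. Treating digits as polynomial coefficients goes back to Toom [14], and evaluation along polynomial curves is used in self-correction [6]. Our linear solver follows the recursive refinement of Kiełbasiński [8]. Comparing analytic and arithmetic bounds on a volume is the principle of the determinant method [3]. Fooling functions and Gaussian priors are standard in information-based complexity [15].

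Section 2 defines the model, and Section 3 establishes the required facts about grids. Section 4 gives the algorithms. Section 5 gives the lower bounds and their consequences, and Section 6 concludes. The theorems are proved in Appendix A.

## 2 Problem Statement and Background

Let $B$ be the open Euclidean unit ball of $\mathbb R^n$, and set
$$u=2^{-p},\qquad \Lambda=u\mathbb Z^n,\qquad r=u\sqrt n .$$
The elements of $\Lambda\cap B$ are called *$p$-bit points*. The map $y\mapsto\frac32\mathbf 1+\frac12y$ sends $B$ to a ball inside $(1,2)^n$. It sends the $p$-bit points exactly to the floating-point vectors in that ball with mantissa length $p+2$.

The following restriction holds throughout. It is essentially the bound on the dimension in [9, Assumption 3].

**Assumption 1.** $p\ge12$ and $2\le n\le2^p$. In particular, $r\le2^{-p/2}\le 1/64$.

Our objectives $f:B\to\mathbb R$ satisfy
$$\|\nabla f(0)\|\le\tfrac18,\qquad \|\nabla^2f(y)-I\|\le\tfrac14 . \tag{1}$$
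We use two classes.

- $\mathcal A$ consists of the functions that extend holomorphically to the complex unit ball and satisfy (1) there.
- $\mathcal C$ consists of the functions that satisfy (1) on $B$ and have a $1$-Lipschitz Hessian.

Lower bounds for these classes also apply to any larger class, including nonconvex ones.

An *oracle of order* $s\in\{1,2\}$ takes a $p$-bit point and returns $f$ and its derivatives up to order $s$. Its answers are exact unless stated otherwise. An algorithm may choose its calls adaptively, compute exactly, and return any real vector. As in the effort estimates of [9], only oracle calls are charged. For $\epsilon=2^{-q}$, we study two tasks.

- **Evaluation.** Given $x\in\mathbb R^n$ with $\|x\|\le\frac14$, return a vector within $\epsilon$ of $\nabla f(x)$.
- **Minimization.** Return $y\in B$ with $\|\nabla f(y)\|\le\epsilon$.

MPR2 returns a point at which it has evaluated the gradient. Take $f(y)=\frac12\|y-x\|^2$ with $x=\frac u2\mathbf 1$. Every $p$-bit point has gradient norm at least $r/2$, so any method of that kind needs $p\ge q-1$. This is the requirement we seek to improve.

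## 3 Finite Precision Preliminaries

### 3.1 Notation and Conventions

1. Logarithms are in base $2$. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences.
2. $\operatorname{fl}(y)$ is a point of $\Lambda$ nearest to $y$. Thus $\|y-\operatorname{fl}(y)\|\le r/2$ and $\|\operatorname{fl}(y)\|\le2\|y\|$.
3. For $a\in\Lambda$, we set $A(a)=1+\|a\|/r$.
4. For a budget of $m\le n/2$ calls, we set
$$\bar p=p+3\log n+8,\qquad \nu=\frac{n+2}{n-m}.$$
5. For a polynomial $P(y)=\sum_\alpha c_\alpha y^\alpha$, we set $\|P\|_*=\sum_\alpha|c_\alpha|(4n)^{|\alpha|}$. This norm is submultiplicative and bounds $|P|$ on the complex ball of radius $2$. For $z\in B$,
$$\|\xi^T(\cdot-z)\|_*\le5n^{3/2}\|\xi\|. \tag{2}$$
6. If $P$ is holomorphic and $|P|\le1$ on the complex ball of radius $2$, Cauchy's estimates give
$$\|\nabla P\|\le1,\qquad\|\nabla^2P\|\le4\qquad\text{on the complex unit ball.} \tag{3}$$

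### 3.2 Generic Points

Call $x$ *generic* if, for all $0\le k\le n/2$ and all $z,a_1,\dots,a_k\in\Lambda$,
$$\operatorname{dist}\big(x,\,z+\operatorname{span}(a_1,\dots,a_k)\big)\ge\frac r{24}\prod_{i=1}^k\big(20A(a_i)\big)^{-\frac{n+2}{n-k}}. \tag{4}$$

**Lemma 1.** *The nongeneric points occupy a fraction at most $2^{1-n}$ of each cell of $\Lambda$.*

*Proof.* It suffices to consider linearly independent $a_i$, since passing to a subfamily increases the right-hand side of (4). Denote that side by $\delta$. The volume $V_l$ of the unit ball of $\mathbb R^l$ is at most $(2\pi e/l)^{l/2}$, so $V_{n-k}\le(6/\sqrt n)^{n-k}$.

Modulo $\Lambda$, the set $\Lambda+\operatorname{span}(a_i)$ is covered by the parallelepiped generated by the $a_i$. The fraction of a cell within distance $\delta$ of this set is therefore at most
$$u^{-n}V_{n-k}\,\delta^{n-k}\prod_i\|a_i\|\le\Big(\frac{6\delta}r\Big)^{n-k}\prod_i\sqrt n\,A(a_i)\le2^{-n}\prod_i\frac{\sqrt n}{20^{n+2}A(a_i)^{n+1}}.$$

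The cells centered at the points with $A(a)\le T$ lie in a ball of radius $Tr$, so there are at most $(5T)^n$ such points. Summing over dyadic ranges gives $\sum_{a\in\Lambda}A(a)^{-n-1}\le2\cdot10^n$. The last bound in the display, summed over all $k$-tuples, is thus at most $2^{-n-k}$. Summing over $k$ proves the lemma. ∎

### 3.3 Polynomials Vanishing at the Evaluation Points

The next lemma is the dichotomy described in the introduction.

**Lemma 2.** *Let $x$ be generic, let $U$ be a nonempty set of at most $m\le n/2$ points of $\Lambda\cap B$, and let $\theta>0$. There is a real affine function $\ell$ with $\ell(x)=1$ for which one of the following holds:*

*(a) for some $j\ge1$, $\ell$ vanishes at $j$ points of $U$ and $\log\|\ell\|_*\le j\theta$;*

*(b) $\ell$ vanishes on $U$ and $\log\|\ell\|_*\le\nu\big(\bar p+\bar p^2/(2\theta)\big)$.*

*Proof.* Let $z_0,\dots,z_k\in U$ be an affine basis of the affine hull of $U$. By (4), $x$ is outside this hull, so the vectors $v_i=z_i-x$ are linearly independent.

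Delete these vectors one at a time, always choosing one that is closest to the span of the other remaining vectors. Let $\delta_j$ be that distance when $j$ vectors remain. At that stage, the vectors of the dual basis have norm at most $1/\delta_j$. Their sum $\xi$ satisfies $\|\xi\|\le j/\delta_j$, and $\xi^Tv_i=1$ for each remaining $v_i$. Hence $\ell(y)=1-\xi^T(y-x)$ vanishes at $j$ points of $U$. By (2) and $j\le n/2$, we have $\|\ell\|_*\le3n^{5/2}/\delta_j$. This gives (a) unless
$$\delta_j<3n^{5/2}\,2^{-j\theta}\qquad\text{for all } j. \tag{5}$$

Assume (5). The first deletion leaves a subfamily of $k$ vectors of largest volume, and that volume is $\delta_1\cdots\delta_k$. The product $\bigwedge_{i=1}^k(v_i-v_0)$ is a signed sum of the exterior products of the $k+1$ subfamilies of size $k$. The lattice generated by the $z_i-z_0$ therefore has covolume at most $(k+1)\delta_1\cdots\delta_k$.

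By Minkowski's second theorem [5], a Euclidean lattice of rank $k$ and covolume $D$ contains $k$ independent vectors whose lengths have product at most $2^kD/V_k\le k^{k/2}D$. Let $a_1,\dots,a_k\in\Lambda$ be such vectors; for $k=0$ the family is empty. Since $A(a_i)\le2\|a_i\|/u$ and $k+1\le2^k$, (5) gives
$$\log\prod_{i=1}^k20A(a_i)\le\sum_{j=1}^k\log\frac{80\sqrt n\,\delta_j}{u}\le\sum_{j=1}^k(\bar p-j\theta)\le\frac{\bar p^2}{2\theta}.$$

Let $w$ be the component of $x-z_0$ orthogonal to the $a_i$. By (4), $\|w\|\ge(r/24)\,2^{-\nu\bar p^2/(2\theta)}$. Now (2) and $120n^{3/2}/r\le2^{\bar p}$ show that $\ell(y)=w^T(y-z_0)/\|w\|^2$ satisfies (b). ∎

**Lemma 3.** *Let $x\in B$ be generic, and let $Z$ be a set of at most $m\le n/2$ points of $\Lambda\cap B$. There is a real polynomial $Q$ with $\|Q\|_*\le1$ that vanishes on $Z$, together with its derivatives up to order $s$, and satisfies*
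$$\|\nabla Q(x)\|\ge\gamma:=\frac{2^{-s\nu\bar p(\sqrt m+1)}}{5n^{3/2}}. \tag{6}$$

*Proof.* We claim that every $U\subseteq Z$ of size $t$ admits a real polynomial $F$ with
$$F(x)=1,\qquad F|_U=0,\qquad \log\|F\|_*\le\nu\bar p(\sqrt t+1).$$
For $t=0$, take $F=1$. For $t\ge1$, apply Lemma 2 with $\theta=\bar p/(2\sqrt t)$. In case (b), take $F=\ell$. In case (a), multiply $\ell$ by the polynomial obtained by induction for the other $t-j$ points. The claim then follows from
$$\frac j{2\sqrt t}+\sqrt{t-j}\le\sqrt t .$$

Let $F$ be the polynomial for $U=Z$. Since $m<n$, some unit vector $v$ is orthogonal to $z-x$ for all $z\in Z$. Put $\psi(y)=v^T(y-x)$. Then $F^s\psi$ is a product of $s+1$ factors that vanish on $Z$, and its gradient at $x$ is $v$. Dividing it by its norm and using (2) gives $Q$. ∎

## 4 Low-Precision Algorithms

### 4.1 Analytic Objectives

Algorithm 1 uses the digits of $x$ as the coefficients of a curve. The curve passes very close to $x$, and it takes values in $\Lambda$ at integer parameters. Interpolation then involves only one variable.

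> **Algorithm 1: Evaluation along a digit curve**
>
> **Step 0: Initialization.** Take $x$ with $\|x\|\le\frac14$ and integers $d,m\ge1$. Let $G$ be $\nabla f$ or $\nabla^2 f$. Set $K=r^{-1/2}$, $a_0=\operatorname{fl}(x)$ and $e_0=x-a_0$.
>
> **Step 1: Digits.** For $j=1,\dots,d$, set $a_j=\operatorname{fl}(Ke_{j-1})$ and $e_j=Ke_{j-1}-a_j$. Define $\Gamma(t)=\sum_{j=0}^da_jt^j$.
>
> **Step 2: Oracle calls.** Obtain $G(\Gamma(i))$ for $i=0,\dots,m-1$.
>
> **Step 3: Interpolation.** Return the value at $t=1/K$ of the polynomial of degree less than $m$ that interpolates these data.

**Lemma 4.** *Let $f\in\mathcal A$ and $0<\eta\le\frac12$, and suppose that $d\log(8d^2)\le\eta\log K$. With $m=\lceil d^2/(1-\eta)\rceil$, Algorithm 1 calls the oracle only at $p$-bit points and returns $G(x)$ with error at most $6K^{-d}$.*

*Proof.* We have $\|e_j\|\le r/2$ and $x=\Gamma(1/K)+K^{-d}e_d$. Also $\|a_j\|\le Kr=1/K$ for $j\ge1$.

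Put $R=K^{1/d}/2$. The hypothesis gives $4m\le8d^2\le K^{\eta/d}$, so $R\ge2m$. For complex $|t|\le R$,
$$\|\Gamma(t)\|\le\tfrac14+\tfrac r2+dR^d/K=\tfrac14+\tfrac r2+d2^{-d}<1 .$$
In particular, each $\Gamma(i)$ in Step 2 is a $p$-bit point.

By (1), $\|G\|\le2$ on the complex unit ball. Hermite's formula expresses the interpolation error at $t_0=1/K$ as
$$\frac1{2\pi \mathrm i}\oint_{|t|=R}\frac{G(\Gamma(t))}{t-t_0}\prod_{i=0}^{m-1}\frac{t_0-i}{t-i}\,dt .$$
Its norm is at most $4(2m/R)^m\le4K^{-(1-\eta)m/d}\le4K^{-d}$. Finally, Cauchy's estimate shows that $G$ is $4$-Lipschitz on the ball of radius $\frac12$. Hence $\|G(x)-G(\Gamma(1/K))\|\le2K^{-d}$. ∎

Calling Algorithm 1 to full accuracy at every gradient step would be expensive. Theorem 1 avoids this by placing it inside a recursive Newton solver.

**Theorem 1.** *There are $c,C>0$ such that, for $1\le q\le cp^2/\log p$, deterministic algorithms solve the following tasks on $\mathcal A$:*

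*(i) evaluation, with at most $C(1+q/p)^2$ first-order calls;*

*(ii) minimization, with at most $C\big(\log(2q)+(q/p)^2\big)$ second-order calls;*

*(iii) minimization, with at most $Cq$ first-order calls.*

### 4.2 Objectives with a Lipschitz Hessian

On $\mathcal C$, high-order interpolation is unavailable. Algorithm 2 instead uses one difference per digit. Later digits have smaller weights, so they can be longer without increasing the Taylor error.

> **Algorithm 2: Evaluation with digits of increasing length**
>
> **Step 0: Initialization.** Take $x$ with $\|x\|\le\frac14$ and $m\ge1$. Set $K=r^{-2^{1-m}}$, $w_j=2^{-j}K^{1-2^j}$, $z_0=\operatorname{fl}(x)$ and $e_0=x-z_0$.
>
> **Step 1: Digits.** For $j=1,\dots,m-1$, set $a_j=\operatorname{fl}(e_{j-1}/w_j)$ and $e_j=e_{j-1}-w_ja_j$.
>
> **Step 2: Oracle calls.** With $\widehat g$ the gradient returned by the oracle, return
> $$\widehat G(x)=\widehat g(z_0)+\sum_{j=1}^{m-1}w_j\big(\widehat g(z_0+a_j)-\widehat g(z_0)\big).$$

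**Theorem 2.** *Let $f\in\mathcal C$, and suppose that $\|\widehat g(z)-\nabla f(z)\|\le\omega\|\nabla f(z)\|$ at all $p$-bit points. Algorithm 2 makes $m$ calls, all at $p$-bit points, and*
$$\|\widehat G(x)-\nabla f(x)\|\le3r^{2-2^{1-m}}+\omega\big(\|\nabla f(x)\|+4r\big).$$

The relative error model of the relaxed version of MPR2 gives $\omega\le u$. In that model, inexact answers add only $O(r^2)$ to the error at points where $\|\nabla f(x)\|=O(r)$.

## 5 Lower Bounds and Computational Effort

### 5.1 Analytic Objectives

Our main result is the following.

**Theorem 3.** *Let $n\ge\max(10,2m)$. Suppose that a randomized algorithm makes at most $m$ calls to an exact oracle of order $s$. If it solves either evaluation or minimization with probability at least $\frac12$ on every instance with $f\in\mathcal A$, then*
$$q\le s\,\nu\,\bar p\,(\sqrt m+2).$$

**Corollary 1 (quadratic law).** *Suppose that $q/p\to\infty$, $(q/p)^2=o(n)$ and $\log n=o(p)$. Both tasks on $\mathcal A$ require at least $(1-o(1))(q/p)^2$ first-order calls.*

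*If also $q=o(p^2/\log p)$, then $(4+o(1))(q/p)^2$ first-order calls suffice for evaluation. If moreover $q\ge p\sqrt{\log p}$, the second-order complexity of minimization is $\Theta((q/p)^2)$.*

*Proof.* For $m\le(q/p)^2$, we have $\nu\to1$ and $\bar p/p\to1$. Theorem 3 then gives $m\ge(1-o(1))(q/(sp))^2$.

In Lemma 4, $\log K=(\frac12-o(1))p$. Take $d=\lceil(q+3)/\log K\rceil=(2+o(1))q/p$. Then $d\log(8d^2)=o(\log K)$, so we may let $\eta\to0$. The last statement uses Theorem 1(ii). ∎

In the energy model of [9], the lower bound reads
$$mp^2\ge(1-o(1))\,q^2 .$$
A single call at a point with $q+\lceil\frac12\log n\rceil$ bits solves the evaluation task, at energy $(1+o(1))q^2$. In this regime, replacing a forbidden evaluation therefore saves no fixed fraction of the energy, even if the low-precision answers are exact. It does, however, greatly reduce the length of the evaluation points.

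**Corollary 2 (square-root threshold).** *Let $q\to\infty$ through the integers, with $n=q^2$. Minimization on $\mathcal A$ with $O(q)$ exact first-order calls is possible if $p\ge C\sqrt{q\log q}$. It is impossible, even with randomization, if $p=o(\sqrt q)$.*

*Proof.* The first statement is Theorem 1(iii). For the second, we may increase $p$ to at least $\lceil\log n\rceil$, since this only enlarges $\Lambda$. Then Assumption 1 holds and $\bar p=o(\sqrt q)$. With $m=O(q)$, Theorem 3 would give $q=o(q)$. ∎

The count $O(q)$ is the classical optimal order for deterministic first-order methods on well-conditioned problems in high dimension, with unrestricted evaluation points [10].

### 5.2 Objectives with a Lipschitz Hessian

The exponent in Theorem 2 is optimal for every $m$.

**Theorem 4.** *Let $m\ge1$ and $n\ge\max(2m,p)$. If a deterministic algorithm solves evaluation on $\mathcal C$ with at most $m$ exact first-order calls, then*
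$$\epsilon\ge c\,m^{-6}\,r^{2-2^{1-m}} .$$

Fix $m$ and let $p\to\infty$ with $p\le n\le2^{o(p)}$. Theorems 2 and 4 give the following limits for the best attainable $q$.

| Calls $m$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Accuracy ratio $q/p$ | $1$ | $3/2$ | $7/4$ | $15/8$ |
| Energy ratio $mp^2/q^2$ | $1$ | $8/9$ | $48/49$ | $256/225$ |

For larger $m$, the energy ratio exceeds $m/4$. The largest limiting saving from a fixed number of calls in one format is therefore exactly one ninth.

## 6 Conclusion

The evaluation points of MPR2 are longer than necessary on smoother objectives. With a Lipschitz Hessian, a few calls give almost twice as many correct bits as the points contain. With analyticity and exact answers, points with $q^{1/2+o(1)}$ bits support minimization at the usual linear rate, and the exponent $1/2$ is optimal in dimension $q^2$. The number of calls needed to replace one forbidden evaluation is then quadratic in $q/p$, in the range of Corollary 1, which cancels the energy advantage of the short format.

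Two gaps remain: the factor $4$ in Corollary 1 and the factor $\sqrt{\log q}$ in Corollary 2. Theorem 4 is proved only for deterministic algorithms. Our model also excludes floating-point domains containing the origin, where the spacing is not uniform.

## Appendix A Complexity Analysis

### A.1 Proof of Theorem 1

In Algorithm 1, $\log K\ge p/4$. To obtain accuracy $2^{-b}$, take $\eta=\frac12$ and $d=\lceil(b+3)/\log K\rceil$. All accuracies requested below have $b\le C_0q$ for an absolute constant $C_0$.

For small $c$, the hypothesis $1\le q\le cp^2/\log p$ forces $p$ to be large, and it gives $d\log(8d^2)\le p/8$. Lemma 4 therefore supplies the gradient to accuracy $2^{-b}$ with $O(1+b^2/p^2)$ calls, anywhere in the ball of radius $\frac14$. A second-order oracle supplies the Hessian in the same way. This proves (i).

**Outer iteration.** Write $g=\nabla f$ and $H=\nabla^2f$. Cauchy's estimate, applied to $H-I$, shows that $H$ is $\frac12$-Lipschitz on the ball of radius $\frac12$.

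Set $y_0=0$ and $\epsilon_j=8^{-2^j}$. Suppose that $\|g(y_j)\|\le\epsilon_j$. Compute $\widehat g$ within $\epsilon_j^2/8$ of $g(y_j)$, and then a step $h_j$ with
$$\|H(y_j)h_j+\widehat g\|\le\tfrac1{16}\epsilon_j\|\widehat g\| . \tag{7}$$
Set $y_{j+1}=y_j+h_j$. Since $\|\widehat g\|\le2\epsilon_j$, we have $\|H(y_j)h_j+g(y_j)\|\le\epsilon_j^2/4$. It follows that $\|h_j\|\le\frac{11}8\epsilon_j$ and
$$\|g(y_{j+1})\|\le\tfrac14\epsilon_j^2+\tfrac14\|h_j\|^2\le\epsilon_{j+1}.$$
All iterates have norm at most $\frac{11}8\sum_j\epsilon_j<\frac15$. The tolerance is reached at an index $J$ with $2^J=O(q)$.

**Second-order oracle.** Compute $\widehat H$ within $\epsilon_j/32$ of $H(y_j)$. Then $\|\widehat H^{-1}\|\le2$, so $h_j=-\widehat H^{-1}\widehat g$ satisfies (7). Iteration $j$ costs $O(1+4^j/p^2)$ calls. Summing over $j$ proves (ii).

**First-order oracle.** Fix $y=y_j$ and write $H=H(y)$. For a unit vector $v$ and $\tau\le\frac1{20}$, evaluate $g(y+\tau v)$ and $g(y)$ to accuracy $\tau^2/4$. The resulting difference quotient is within $\tau$ of $Hv$. By scaling, we obtain any product $Hv$ with error at most $\tau\|v\|$, using $O(1+\log^2(1/\tau)/p^2)$ calls.

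Put $\delta_i=2^{-1-2^i}$, so that $\delta_{i+1}=2\delta_i^2$. We construct procedures $S_i$ with $\|HS_i(w)-w\|\le\delta_i\|w\|$ for all $w$. By (1), we may take $S_0(w)=w$.

To compute $S_{i+1}(w)$, first compute $h=S_i(w)$, which has norm at most $2\|w\|$. Using $\tau=\delta_i^2/4$, compute $w'$ within $\frac12\delta_i^2\|w\|$ of $w-Hh$. Return $h+S_i(w')$. The residual is at most
$$\Big(\tfrac12\delta_i^2+\delta_i\big(\delta_i+\tfrac12\delta_i^2\big)\Big)\|w\|\le\delta_{i+1}\|w\| .$$

The number $T_i$ of calls made by $S_i$ satisfies $T_0=0$ and $T_{i+1}\le2T_i+C(1+4^i/p^2)$. Hence $T_i=O(2^i+4^i/p^2)$. The step $h_j=S_{j+3}(-\widehat g)$ satisfies (7). Summing over $j$ gives $O(q+q^2/p^2)=O(q)$ calls, which proves (iii). ∎

### A.2 Proof of Theorem 2

Since $w_0=1$, we have $\|e_j\|\le w_jr/2$ for all $j\ge0$. For $1\le j\le m-1$,
$$\|a_j\|\le rw_{j-1}/w_j=2rK^{2^{j-1}}\le2\sqrt r\le\tfrac14 .$$
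All calls are therefore at $p$-bit points. Moreover,
$$e_0=\sum_{j\ge1}w_ja_j+e_{m-1},\qquad w_{m-1}\le Kr,\qquad w_j\|a_j\|^2\le2^{2-j}Kr^2 .$$
Expand all gradients to first order at $z_0$. With exact answers, the error is at most
$$\tfrac54\|e_{m-1}\|+\tfrac12\|e_0\|^2+\tfrac12\sum_{j\ge1}w_j\|a_j\|^2\le\big(\tfrac58+\tfrac18+2\big)Kr^2\le3r^{2-2^{1-m}} .$$

Since $\sum_{j\ge1}w_j\le1$, the output is a convex combination of the answers. Their errors contribute at most
$$\omega\Big(\|\nabla f(x)\|+\tfrac54\|e_0\|+\tfrac54\sum_{j\ge1}w_j\|a_j\|\Big)\le\omega\big(\|\nabla f(x)\|+4r\big).\qquad∎$$

### A.3 Proof of Theorem 3

Let $\gamma$ be as in (6), and put $\tau=1/(512n)$. We show that $\epsilon>\tau\gamma/8$. This implies the theorem, because $\log(20480\,n^{5/2})\le\bar p$. Suppose, for a contradiction, that $\epsilon\le\tau\gamma/8$.

**A random objective.** Let $b$ be uniform in the ball of radius $\frac1{16}$. Let the $\zeta_\alpha$, $\alpha\in\mathbb N^n$, be standard Gaussians, independent of each other and of $b$. Define
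$$P(y)=\sum_\alpha\zeta_\alpha\Big(\frac y{4n}\Big)^\alpha,\qquad f(y)=\tfrac12(y-b)^T(y-b)+\tau P(y).$$
On the complex ball of radius $2$, $|P|$ is bounded by $\sum_\alpha|\zeta_\alpha|(2n)^{-|\alpha|}$. This sum has mean at most $(1-\frac1{2n})^{-n}\le2$. The event $\mathcal E$ that it is at most $32$ therefore has probability at least $\frac{15}{16}$.

On $\mathcal E$, (3) gives $\tau\|\nabla P\|\le\frac1{16n}$ and $\tau\|\nabla^2P\|\le\frac1{4n}$ on the complex unit ball. Hence $f\in\mathcal A$, and
$$\Pr(\mathcal E\text{ and success})\ge\tfrac{15}{32}. \tag{8}$$
Outside $\mathcal E$, we stop the algorithm after at most $m$ calls and assign it a default output if necessary.

**The minimizer is usually generic.** Fix $P$ in $\mathcal E$. The minimizer $x_*$ satisfies $b=x_*+\tau\nabla P(x_*)$, so $\|x_*\|\le\frac1{16}(1+\frac1n)$. The map $x_*\mapsto b$ has Jacobian at most $e^{1/4}$. The cells that meet the ball containing $x_*$ lie in the ball of radius $\frac1{16}(\frac54+\frac1n)$, because $r\le\frac1{64}$. By Lemma 1 and $n\ge10$,
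$$\Pr(x_*\text{ is not generic}\mid P)\le e^{1/4}\big(\tfrac54+\tfrac1n\big)^n2^{1-n}\le6\big(\tfrac58\big)^n\le\tfrac1{16}. \tag{9}$$

**The remaining uncertainty.** For evaluation, give the algorithm a fixed generic point $x$ with $\|x\|\le\frac14$, and set $y=x$. For minimization, let $y$ be the output.

Condition on $b$, the algorithm's random seed and the oracle answers, but not on $\mathcal E$. This determines $y$ and the set $Z$ of queried points. The answers reveal finitely many linear functionals of $\zeta$, each with square-summable coefficients. By Gaussian conditioning, applied one call at a time, any further such functional is conditionally Gaussian. Its standard deviation is the $\ell^2$ norm of its component orthogonal to those already observed.

Let $\mathcal G$ be the event that $v^T\nabla P(y)$ has conditional standard deviation at least $\gamma/2$ for some unit vector $v$. In both tasks, success requires $\nabla f(y)$ to lie within $\epsilon$ of a vector determined by the conditioning. Bounding the Gaussian density gives
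$$\Pr(\mathcal G\text{ and success})\le\frac{2\epsilon}{\tau\gamma}\le\tfrac14 . \tag{10}$$

Suppose that a real polynomial $Q$ with $\|Q\|_*\le1$ vanishes on $Z$ with its derivatives up to order $s$, and that $\|\nabla Q(y)\|\ge\gamma/2$. Its coefficients in the monomial basis used to define $P$ have $\ell^2$ norm at most $1$, and they are orthogonal to all observed functionals. By Cauchy–Schwarz, $\mathcal G$ then holds.

For evaluation, Lemma 3 always provides such a $Q$. For minimization, suppose that $\mathcal E$ holds, that the algorithm succeeds, and that $x_*$ is generic. Strong convexity gives $\|y-x_*\|\le2\epsilon$. Apply Lemma 3 at $x_*$. By (3), $\|\nabla Q(y)\|\ge\gamma-8\epsilon\ge\gamma/2$, so $\mathcal G$ holds again.

In both tasks, (9) and (10) give $\Pr(\mathcal E\text{ and success})\le\frac5{16}$. This contradicts (8). ∎

### A.4 Proof of Theorem 4

Choose a generic $x$ with $\|x\|\le r/2$, and run the algorithm at $x$ on $f_0(y)=\frac12\|y-x\|^2$. Enlarge its set of queries, if necessary, to a set $Z$ of exactly $m$ points of $\Lambda\cap B$. It suffices to construct $f_1\in\mathcal C$ that has the same values and gradients as $f_0$ on $Z$ and satisfies
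$$\|\nabla f_1(x)\|\ge c\,m^{-6}r^{2-2^{1-m}} . \tag{11}$$
Indeed, the algorithm returns the same vector for both functions, while $\nabla f_0(x)=0$.

As in Lemma 3, let $\psi(y)=v^T(y-x)$ vanish on $Z$, with $\|v\|=1$. Let $\varphi:\mathbb R^n\to[0,1]$ be a fixed smooth function of $\|y\|^2$, with $\varphi(0)=1$ and $\varphi(y)=0$ for $\|y\|\ge\frac12$. Its first three derivatives have operator norms bounded independently of $n$.

**Extracting digits from $Z$.** Let $z_0\in Z$ be nearest to $x$. Start with singleton clusters, each represented by its own point. At step $j=1,\dots,m-1$, merge two clusters $C_j$ and $C_j'$ at minimum distance $d_j$, named so that $z_0\notin C_j$. Let $a_j\in\Lambda$ be the representative of $C_j$ minus that of $C_j'$. The union keeps the representative of $C_j'$.

The $d_j$ are nondecreasing, so $\|a_j\|\le md_j$. Following the successive representatives of a point gives
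$$z-z_0=\sum_{j:\,z\in C_j}a_j\qquad(z\in Z). \tag{12}$$
The set $C_j$ is at distance at least $d_j$ from $Z\setminus C_j$. It is also at distance at least $d_j/2$ from $x$, since $\|z-z_0\|\le2\|z-x\|$ for $z\in Z$. Hence
$$\chi_j(y)=1-\prod_{z\in C_j}\Big(1-\varphi\big((y-z)/d_j\big)\Big)$$
equals $1$ on $C_j$, and it vanishes at $x$ and on $Z\setminus C_j$. On its support, $|\psi|\le d_j/2$. The Leibniz rule gives
$$\|D^l(\psi\chi_j)\|\le Cm^ld_j^{1-l}\qquad(l=2,3). \tag{13}$$

**Two perturbations.** Consider the norm
$$N(y)=\min_{w\in\mathbb R^{m-1}}\Big\{\Big\|y-\sum_jw_ja_j\Big\|+\sum_j|w_j|\,\|a_j\|^2\Big\},$$
and put $E=N(x-z_0)$. A supporting functional of $N$ gives a vector $\xi$ with
$$\xi^T(x-z_0)=E,\qquad\|\xi\|\le1,\qquad|\xi^Ta_j|\le\|a_j\|^2 .$$
Define
$$P(y)=\psi(y)\;\xi^T\Big(y-z_0-\sum_j\chi_j(y)a_j\Big).$$
By (12), both factors vanish on $Z$, so $P$ and $\nabla P$ vanish there. Also $\nabla P(x)=Ev$.

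From (13) and $\|a_j\|\le md_j$, we get $\|D^2P\|\le Cm^4$ and $\|D^3P\|\le Cm^6$. Since $\nabla P(z_0)=0$, also $\|\nabla P(0)\|\le Cm^4$. For small $c$, the function $f_0+cm^{-6}P$ thus belongs to $\mathcal C$, and its gradient at $x$ has norm $cm^{-6}E$.

For the second perturbation, put $\rho=r/24$. By (4), the function $\rho^2\psi(y)\varphi((y-x)/\rho)$ vanishes near $\Lambda$. Its second and third derivatives are bounded by $C$, and its gradient at $x$ is $\rho^2v$. Adding a small constant multiple of it to $f_0$ also gives a member of $\mathcal C$.

Taking the better of the two, we obtain
$$\|\nabla f_1(x)\|\ge c\,m^{-6}Kr^2,\qquad K:=\max(1,E/r^2). \tag{14}$$

**Bounding $K$.** Reorder the digits so that $\|a_1\|\le\dots\le\|a_{m-1}\|\le2$. Set
$$W_k=\prod_{i\le k}\big(20A(a_i)\big)^\nu,\qquad Y_k=1000\,KW_k .$$
Truncate a representation that attains $N(x-z_0)$ after its $k$-th digit. For $0\le k\le m-2$, (4) gives
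$$\frac r{24W_k}\le\operatorname{dist}\big(x,z_0+\operatorname{span}(a_1,\dots,a_k)\big)\le\frac{2E}{\|a_{k+1}\|}.$$
Therefore $20A(a_{k+1})\le20+960KW_k\le Y_k$, and so $Y_{k+1}\le Y_k^{1+\nu}$.

With all the digits, the distance is at most $E\le Kr^2$. Thus (4) gives $Y_{m-1}\ge1/r$, and
$$1000K=Y_0\ge r^{-(1+\nu)^{1-m}} .$$

Finally, $\nu-1\le2(m+2)/n$. By the mean value theorem,
$$2^{1-m}-(1+\nu)^{1-m}\le\frac{(m-1)(m+2)2^{1-m}}n\le\frac3n .$$
Since $r\ge2^{-p}$ and $n\ge p$, we have $r^{3/n}\ge\frac18$. Hence $K\ge r^{-2^{1-m}}/8000$, and (14) implies (11). ∎
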